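\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,urlcolor=blue]{hyperref}

\newtheorem*{mainthm}{Theorem A}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dG}{\,{\rm d}m_G}

\keywords{Phase retrieval, LCA groups, short-time Fourier transform, dense systems of translates.}
\subjclass[2020]{43A70, 42C30, 94A20}

\begin{document}

\title[A short proof of STFT phase retrieval in LCA groups]{A short proof of STFT phase retrieval in LCA groups using one frequency}
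\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short deterministic proof of a theorem of Accomazzo, Carando, Nores, Paternostro and Velazquez on recovering compactly supported functions from phaseless samples of their short-time Fourier transform. The window is a sum of disjoint translates of multiples of a dense sequence, and uniqueness follows from the equality case of the Cauchy--Schwarz inequality. The argument uses a single frequency and covers every compact subset of every non-compact second countable LCA group. We also determine exactly when the conclusion holds without second countability.
\end{abstract}

\maketitle

\section{Introduction}

In diffraction imaging and in many other experiments, a detector records the intensity of a wave but not its phase. Phase retrieval asks whether such data still identify the signal; see \cite{GKR} for a survey.

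Here the signals are functions on a locally compact abelian (LCA) group $G$ with dual group $\wh G$, and the data are absolute values of the short-time Fourier transform (STFT) with window $g$,
\begin{equation}\label{eq:stft}
V_gf(x,\xi)=\int_G f(t)\,\overline{g(t-x)}\,\overline{\xi(t)}\dG(t),\qquad (x,\xi)\in G\times\wh G.
\end{equation}
Two functions $f,h$ agree \emph{up to a global phase} if $f=\tau h$ for a scalar $\tau$ with $|\tau|=1$. Given $\Lambda\subseteq G$, $\Gamma\subseteq\wh G$ and a compact set $K\subseteq G$, we say that $(g,\Lambda,\Gamma)$ \emph{does phase retrieval in} $L^2(K)$ if any $f,h\in L^2(K)$ with $|V_gf|=|V_gh|$ on $\Lambda\times\Gamma$ agree up to a global phase.

\begin{problem}
For which $G$ and $K$ are there a continuous window $g$ and a uniformly discrete set $\Lambda\times\Gamma$ such that $(g,\Lambda,\Gamma)$ does phase retrieval in $L^2(K)$?
\end{problem}

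For $G=\R$ and the Gaussian window, results of this kind were obtained in \cite{GL1,W}. Grohs, Liehr and Shafkulovska \cite{GLS} treated $\R^d$ and many other windows through a general criterion. It asks that $\Gamma$ be a uniqueness set for the Paley--Wiener space with spectrum $K-K$, and that for each $s\in K-K$ the $\Lambda$-translates of $\overline g\,g(\cdot-s)$ span a dense subspace of $\calC(K)$. Without a support condition the situation is different: no lattice works for all of $L^2(\R)$ \cite{GL2}, although for suitable windows certain uniformly discrete sets do \cite{DGLT}.

Accomazzo, Carando, Nores, Paternostro and Velazquez \cite[Theorem A]{ACNPV} went beyond the Euclidean setting. They gave a positive answer for
\begin{equation}\label{eq:product}
G\simeq\R^d\times G_1\times\dots\times G_n,
\end{equation}
where each $G_i$ is non-compact and has an open compact subgroup $H_i$, provided that for every $i$ the group $G_i$ is discrete or dually expansible, or the projection of $K$ on $G_i$ lies in $H_i$. Their proof transfers the criterion of \cite{GLS} to LCA groups and verifies it factor by factor. This requires uniqueness sets for Paley--Wiener spaces, lemmas on products, and three separate completeness results, based on Gaussians, on random matrices and on random Fourier series. Second countability is absent from their statement but is used in their proof \cite[Section 3.2]{ACNPV}.

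We prove the following stronger statement without any of these ingredients.

\begin{mainthm}
Let $G$ be a non-compact LCA group and $K\subseteq G$ a compact set such that $L^2(K)$ is separable, as is always the case if $G$ is second countable or discrete. Then there are $g\in\calC(G)\cap L^2(G)$ and a uniformly discrete set $\Lambda\subseteq G$ such that $(g,\Lambda,\{0\})$ does phase retrieval in $L^2(K)$.
\end{mainthm}

A group of the form \eqref{eq:product} is either non-compact or trivial, and in the trivial group $g=1$ works. So we recover the theorem of \cite{ACNPV}, with $\Gamma=\{0\}$ and with no need for expansibility or for conditions on the projections of $K$.

The idea is that a non-compact group has room for infinitely many disjoint copies of $K$, and the window can be prescribed separately on each. We can therefore make multiples of its translates \emph{dense} in $L^2(K)$, rather than merely complete. The samples then determine $|\langle f,\varphi\rangle|$ for every $\varphi\in L^2(K)$, and these numbers determine $f$ up to a global phase.

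Neither step is new in itself. The second is a folklore fact about Hilbert spaces. The first is the standard construction of a universal vector, which goes back to Birkhoff \cite{B} and Rolewicz \cite{R}. On locally compact groups it was used by Abakumov and Kuznetsova \cite[proof of Theorem 5]{AK}, and density of scalar multiples of translates is studied in \cite{AbK}. The random windows of \cite{ACNPV}, which are chosen independently on different cosets, rely on the same freedom. Our contribution is the observation that these two steps suffice. Like those random windows, ours is built for the purpose: we obtain no information on prescribed windows such as Gaussians, nor on stability.

We also settle the non-separable case. If \cite[Theorem A]{ACNPV} is read with no countability assumption at all, it is false (Example \ref{ex:torus}). However, our construction proves its conclusion for every non-compact $G$ and every $K$ for which that conclusion is true (Theorem \ref{thm:exact}).

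Section \ref{sec:prelim} fixes notation. Section \ref{sec:tools} contains the two steps described above, and Section \ref{sec:proof} deduces Theorem A. Section \ref{sec:limits}, on which that proof does not depend, deals with non-separable spaces.

\section{Preliminaries}\label{sec:prelim}

All groups are Hausdorff, $m_G$ is a Haar measure on $G$, and $0\in\wh G$ is the trivial character. We write $\calC(G)$ for the continuous complex functions on $G$, $\calC_c(G)$ for those with compact support, and $T_xg(t)=g(t-x)$.

For a compact set $K$, we extend the elements of $L^2(K)$ by zero and put $\langle f,\varphi\rangle_K=\int_Kf\,\overline\varphi\dG$. The integral \eqref{eq:stft} converges for all $f\in L^2(K)$ and $g\in\calC(G)$, and
\[
V_gf(x,0)=\langle f,T_xg\rangle_K .
\]
Since $\calC_c(G)$ is dense in $L^2(G)$, the restrictions to $K$ of its elements are dense in $L^2(K)$.

\begin{definition}
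A subset of an LCA group is \emph{uniformly discrete} if, for some neighbourhood $U$ of $0$, no translate of $U$ contains two of its points.
\end{definition}

If the sets $U-\lambda$, $\lambda\in\Lambda$, are pairwise disjoint, then $\Lambda$ is uniformly discrete, because $\lambda\in y+U$ means $-y\in U-\lambda$. The neighbourhood $U\times\wh G$ then shows that $\Lambda\times\{0\}$ is uniformly discrete in $G\times\wh G$.

\section{Main tools: dense sets and prescribed translates}\label{sec:tools}

We first recall why phaseless measurements against a dense set identify a vector.

\begin{lemma}\label{lem:dense}
Let $D$ be a dense subset of a complex Hilbert space $\mathcal H$. If $f,h\in\mathcal H$ satisfy $|\langle f,\varphi\rangle|=|\langle h,\varphi\rangle|$ for all $\varphi\in D$, then $f=\tau h$ with $|\tau|=1$.
\end{lemma}

\begin{proof}
By continuity the equality holds for all $\varphi\in\mathcal H$. Taking $\varphi=f$ and $\varphi=h$ gives $\|f\|^2=|\langle f,h\rangle|=\|h\|^2$. Choose $\tau$ with $|\tau|=1$ and $\langle f,\tau h\rangle=|\langle f,h\rangle|$. Then $\|f-\tau h\|^2=\|f\|^2-2|\langle f,h\rangle|+\|h\|^2=0$.
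\end{proof}

Next we show that, up to positive factors, any sequence in $\calC_c(G)$ is realized on $K$ by translates of one window.

\begin{lemma}\label{lem:window}
Let $G$ be a non-compact LCA group, $K\subseteq G$ a compact set and $(\varphi_n)_{n\ge1}$ a sequence in $\calC_c(G)$. There are $g\in\calC(G)\cap L^2(G)$, numbers $c_n>0$ and a uniformly discrete set $\{x_n\}_{n\geq 1}\subseteq G$ such that
\begin{equation}\label{eq:window}
T_{x_n}g=c_n\varphi_n\quad\text{on }K
\end{equation}
for every $n$.
\end{lemma}

\begin{proof}
Fix a compact neighbourhood $U$ of $0$ and let $Q_n=U\cup K\cup\supp\varphi_n$. As $G$ is not compact, we can successively choose $x_n$ outside the compact set $\bigcup_{m<n}(x_m+Q_n-Q_m)$. This makes the sets $Q_n-x_n$ pairwise disjoint. In particular so are the sets $U-x_n$, and $\{x_n\}_{n\ge1}$ is uniformly discrete. Put
\[
g=\sum_{n\ge1}c_n\,T_{-x_n}\varphi_n,\qquad c_n=\frac{2^{-n}}{1+\|\varphi_n\|_\infty+\|\varphi_n\|_2}.
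\]
The series converges uniformly and in $L^2(G)$, so $g\in\calC(G)\cap L^2(G)$. Its $m$-th term vanishes outside $Q_m-x_m$. If $t\in K$, then $t-x_n\in Q_n-x_n$, so all terms but the $n$-th vanish at $t-x_n$. Hence $g(t-x_n)=c_n\varphi_n(t)$.
\end{proof}

\section{Proof of Theorem A}\label{sec:proof}

\begin{proof}[Proof of Theorem A]
Since $L^2(K)$ is separable, there is a sequence $(\varphi_n)$ in $\calC_c(G)$ whose restrictions to $K$ are dense in $L^2(K)$. Take $g$, $c_n$ and $\Lambda=\{x_n\}_{n\ge1}$ from Lemma \ref{lem:window}. For $f\in L^2(K)$, \eqref{eq:window} gives
\[
|V_gf(x_n,0)|=c_n\,|\langle f,\varphi_n\rangle_K|,\qquad n\ge1.
\]
By Lemma \ref{lem:dense}, these numbers determine $f$ up to a global phase.
\end{proof}

Two refinements follow from the same proof.

\begin{remark}
The sampling set may be given in advance. Let $\Lambda\subseteq G$ be any set with non-compact closure, for instance a lattice in $\R^d$, and let $\Gamma\subseteq\wh G$ contain a point $\xi$. The points $x_n$ only have to avoid compact sets, so they can be taken in $\Lambda$. The window $\tilde g=\overline\xi g$ satisfies $|V_{\tilde g}f(x,\xi)|=|V_gf(x,0)|$, and so $(\tilde g,\Lambda,\Gamma)$ does phase retrieval in $L^2(K)$.
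\end{remark}

\begin{remark}
If $G$ is second countable, one pair $(g,\Lambda)$ serves for all compact sets. Take $(\varphi_n)\subseteq\calC_c(G)$ dense in $L^2(G)$, with each term repeated infinitely often. In the definition of $Q_n$ replace $K$ by $K_n$, where $K_1\subseteq K_2\subseteq\cdots$ are compact sets whose interiors cover $G$. For any compact $K$, identity \eqref{eq:window} then holds for all large $n$, and the corresponding functions $\varphi_n|_K$ are still dense in $L^2(K)$.
\end{remark}

\section{Limitations for phase retrieval in non-separable spaces}\label{sec:limits}

Some restriction on the size of $L^2(K)$ is unavoidable, even for the groups \eqref{eq:product}.

\begin{example}\label{ex:torus}
Let $\T$ be the unit circle, $I$ an uncountable set, $G=\Z\times\T^I$ and $K=\{0\}\times\T^I$. Since $K$ is an open compact subgroup, the stated hypotheses of \cite[Theorem A]{ACNPV} hold with $d=0$, $n=1$ and $H_1=K$.

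Let $g\in\calC(G)$. By the Stone--Weierstrass theorem each $g(k,\cdot)$ is a uniform limit of a sequence of trigonometric polynomials, so it depends on only countably many coordinates. Hence $g$ is independent of some coordinate $z_i$. Let $a\in K$ have $z_i=-1$ and $z_j=1$ for $j\ne i$. Then $T_ag=g$, and a change of variables gives
\[
V_g(T_af)(x,\xi)=\overline{\xi(a)}\,V_gf(x,\xi).
\]
Thus $f=(1+z_i)\chi_K$ and $T_af=(1-z_i)\chi_K$ have the same STFT modulus on all of $G\times\wh G$, although they are linearly independent.
\end{example}

To state the exact restriction, let $\kappa(G)$ be the least cardinality of a family of compact sets covering $G$. It is infinite when $G$ is not compact.

\begin{theorem}\label{thm:exact}
For a non-compact LCA group $G$ and a compact set $K\subseteq G$, the following are equivalent.
\begin{enumerate}
\item[(1)] $L^2(K)$ has a dense subset of cardinality at most $\kappa(G)$.
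\item[(2)] There are $g\in\calC(G)$ and a uniformly discrete set $\Lambda\subseteq G$ such that $(g,\Lambda,\{0\})$ does phase retrieval in $L^2(K)$.
\item[(3)] There is $g\in\calC(G)$ such that $(g,G,\wh G)$ does phase retrieval in $L^2(K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$. We repeat the construction with a larger index set. Take $\psi\in\calC_c(G)$ equal to $1$ on $K$ and a compact symmetric neighbourhood $U$ of $0$ containing $\supp\psi$, and let $W=U+U$. By Zorn's lemma there is a maximal set $\Lambda$ for which the sets $W-\lambda$, $\lambda\in\Lambda$, are pairwise disjoint. It is uniformly discrete. By maximality the compact sets $\lambda+W-W$ cover $G$, so $\#\Lambda\ge\kappa(G)$. Hence there is a family $(\varphi_\lambda)_{\lambda\in\Lambda}$ in $\calC_c(G)$ whose restrictions are dense in $L^2(K)$. Put
\[
g=\sum_{\lambda\in\Lambda}T_{-\lambda}(\psi\varphi_\lambda).
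\]
The terms are supported in the disjoint sets $U-\lambda$. A neighbourhood $t+U$ meets $U-\lambda$ only if $t\in W-\lambda$, which happens for at most one $\lambda$. So $g$ is continuous and $T_\lambda g=\varphi_\lambda$ on $K$. Lemma \ref{lem:dense} now gives (2).

$(2)\Rightarrow(3)$ is immediate.

$(3)\Rightarrow(1)$. We may assume that there is a non-zero $f\in L^2(K)$. Consider the continuous map $v:G\times\wh G\to L^2(K)$ given by $v(x,\xi)=(\xi\,T_xg)|_K$, so that $V_gh(x,\xi)=\langle h,v(x,\xi)\rangle_K$ for $h\in L^2(K)$. Let $S=\{(x,\xi):V_gf(x,\xi)\neq0\}$.

Suppose that $h\in L^2(K)$ is orthogonal to $f$ and to $v(S)$. At each point either $V_gf$ or $V_gh$ vanishes, so $|V_g(f+h)|=|V_g(f-h)|$. By (3), $f+h=\tau(f-h)$ for some scalar $\tau$. Pairing with $f$ gives $\tau=1$, and so $h=0$. Therefore $\{f\}\cup v(S)$ spans a dense subspace of $L^2(K)$. The image under $v$ of a compact set is compact and metrizable, hence separable. It thus suffices to cover $S$ by $\kappa(G)$ compact sets.

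Let $C\subseteq G$ be compact. The set $\{f\,\overline{T_xg}:x\in C\}$ is compact in $L^1(G)$, so it contains a dense sequence $(u_j)$. For $x\in C$, the function $V_gf(x,\cdot)$ is the Fourier transform of $f\,\overline{T_xg}$, and hence vanishes wherever all the $\wh{u_j}$ vanish. Thus
\[
S\cap(C\times\wh G)\subseteq\bigcup_{j,m\ge1}C\times\{\xi\in\wh G:|\wh{u_j}(\xi)|\ge1/m\}.
\]
By the Riemann--Lebesgue lemma, this is a countable union of compact sets. Since $G$ is covered by $\kappa(G)$ such sets $C$ and $\kappa(G)$ is infinite, (1) follows.
\end{proof}

The conclusion of \cite[Theorem A]{ACNPV} follows from (2) and implies (3). So for non-compact groups it is equivalent to (1), and whenever it holds a single frequency is enough.

\end{document}
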